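# Reusing Historical Trajectories in Constrained Natural Policy Gradient: Sharp Limiting Error

Claude

*Autonomous unpublished manuscript*

## Abstract

We study where natural policy gradient with trajectory reuse settles when its parameter constraint binds. The gradient is estimated from the last $K_1$ batches of size $B_1$, and the Fisher information matrix from the last $K_2$ separately drawn batches of size $B_2$. Each step is projected in the estimated Fisher metric. For bounded scores and gradient samples, exact importance ratios and diminishing step sizes, the long-run stationarity error is almost surely at most of order

$$\frac{1}{B_2K_2\sqrt{B_1\max\{K_1,K_2\}}}.$$

The objective need not be concave. The feasible set can be any polytope or convex body with $C^1$ boundary, and any compact convex set when $K_1\ge K_2$. Two-state problems on a rectangle attain this order for every choice of the four parameters. Old Fisher samples can therefore be worth more than new ones. With $K_1=1$, reusing $K$ Fisher batches gives worst-case error of order $K^{-3/2}$, whereas drawing $K$ fresh batches at every step gives $K^{-1}$. On a fixed two-state problem, the two orders are $K^{-2}$ and $K^{-1}$.

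## 1 Introduction

Policy parameters are often confined to a compact set, and the best feasible policy often lies on its boundary. Lin, Wang and Zhou [1] proposed RNPG, a projected natural policy gradient method with two reuse windows: $K_1$ iterations for the gradient and $K_2$ for the Fisher information matrix (FIM). Their analysis finds that reuse leaves the limiting behavior unchanged. The full version of their paper treats $K_2=1$ and reports little empirical gain from reusing Fisher samples.

On the boundary, a preconditioned step followed by a Euclidean projection can stop at a nonstationary point even with exact gradients [2]. The standard remedy is to project in the Fisher metric [3]. In RNPG, however, that metric is a moving average of samples and never stops fluctuating. This leads to our question: when the constraint binds, how do the two reuse windows determine the policy that is learned?

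Existing analyses of constrained stochastic gradient methods do not settle this. Mini-batch bounds, including those for general preconditioners, leave a stationarity error of order $B_1^{-1/2}$ [4, 5]. The error vanishes for a fixed metric [6] and for the monotone metric of AMSGrad [7], but a sliding-window FIM is neither fixed nor monotone. Those results are nonasymptotic. We determine the order of the error that remains in the limit.

**Contributions.** We assume bounded samples, exact importance ratios and separate gradient and Fisher batches. We (i) bound the limiting error in terms of both batch sizes and both windows, obtaining $B^{-3/2}$ in place of $B^{-1/2}$ even without reuse when $B_1=B_2=B$; (ii) identify the force responsible for the error on a facet, through a stationary queue; and (iii) prove a matching lower bound on a rectangle for all batch sizes and windows.

## 2 Methodology

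Consider a discounted MDP with policy $\pi_\theta$, expected return $\eta(\theta)$, advantage $A^{\pi_\theta}$ and discounted occupancy measure $d^{\pi_\theta}$. We maximize $\eta$ over $\Theta\subset\mathbb R^d$. For $\xi=(s,a)$, put

$$G(\xi,\theta)=\frac{A^{\pi_\theta}(s,a)}{1-\gamma}\nabla\log\pi_\theta(a|s),\qquad S(\xi,\theta)=\nabla\log\pi_\theta(a|s)\,\nabla\log\pi_\theta(a|s)^\top .$$

Under $d^{\pi_\theta}$ their means are $\nabla\eta(\theta)$ and the FIM $F(\theta)$. We write $|\cdot|$ for the Euclidean and operator norms, and $|x|_M^2=x^\top Mx$.

### 2.1 RNPG with Fisher Projection

Iteration $m$ draws gradient samples $\xi_m^1,\dots,\xi_m^{B_1}$ and Fisher samples $\tilde\xi_m^1,\dots,\tilde\xi_m^{B_2}$. Let $N_i=B_iK_i$ and $\omega_{n,m}=d^{\pi_{\theta_n}}/d^{\pi_{\theta_m}}$. The estimators of [1] are

$$\hat g_n=\frac1{N_1}\sum_{m=n-K_1+1}^n\sum_{i=1}^{B_1}\omega_{n,m}(\xi_m^i)\,G(\xi_m^i,\theta_n),\qquad
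\hat F_n=\epsilon I+\frac1{N_2}\sum_{m=n-K_2+1}^n\sum_{i=1}^{B_2}\omega_{n,m}(\tilde\xi_m^i)\,S(\tilde\xi_m^i,\theta_n),\tag{1}$$

where $\epsilon>0$ and the initial windows are filled at $\theta_0$. We study the update

$$\theta_{n+1}=\arg\min_{\theta\in\Theta}\big|\theta-\theta_n-\alpha_n\hat F_n^{-1}\hat g_n\big|_{\hat F_n}.\tag{2}$$

### 2.2 Measuring the Limiting Error

Let $\mathcal N_\Theta$ denote the normal cone and $\mathrm{Proj}_\Theta$ the Euclidean projection. Define

$$r(\theta)=\operatorname{dist}\big(\nabla\eta(\theta),\mathcal N_\Theta(\theta)\big),\qquad R(\theta)=\big|\theta-\mathrm{Proj}_\Theta(\theta+\nabla\eta(\theta))\big|\le r(\theta).$$

Both vanish exactly at the stationary points of the constrained problem.

Let $\hat\theta(\cdot)$ interpolate $\theta_n$ linearly at the times $t_n=\sum_{m<n}\alpha_m$. A *limit path* is a locally uniform limit on $\mathbb R$ of $\hat\theta(s_k+\cdot)$ with $s_k\to\infty$. Under Assumption 1 below, $\hat\theta$ is Lipschitz, so the values of limit paths are exactly the limit points of $\{\theta_n\}$.

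## 3 Theoretical Results

**Assumption 1.**

- **(A1)** The step sizes are deterministic and positive, with $\sum\alpha_n=\infty$, $\sum\alpha_n^2<\infty$ and $\alpha_{n+1}/\alpha_n\to1$.
- **(A2)** $\Theta$ is compact and convex, and $\eta$ is $C^1$ near $\Theta$.
- **(A3)** $G(\xi,\theta)$, $S(\xi,\theta)$ and $\log d^{\pi_\theta}(\xi)$ are continuous in $\theta\in\Theta$, uniformly in $\xi$. Moreover $|G|\le U$, $|S|\le U$ and $|S-F|\le\sigma\le U$.
- **(A4)** Given the past, the $B_1+B_2$ samples of iteration $n$ are i.i.d. from $d^{\pi_{\theta_n}}$.

Condition (A3) holds for finite MDPs with positive $C^1$ policies, once unreachable states are removed. Separate batches, as in (A4), are also used in the full version of [1].

Call $\Theta$ *regular* if it is a polytope, or if it has nonempty interior and $C^1$ boundary. Set

$$K_*=\begin{cases}\max\{K_1,K_2\},&\Theta\text{ regular},\\ K_1,&\text{otherwise},\end{cases}\qquad\mu=\frac1{\sqrt{B_1K_*}},\qquad\delta=\frac{\sigma^2\mu}{B_2K_2}.$$

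The positive constants $c,C$ depend only on $\epsilon$, $U$, $d$ and, for a polytope, the normals of its defining inequalities. They never depend on the batch sizes or windows.

**Theorem 1 (Limiting Error).** *Under Assumption 1, almost surely every limit path of (2) satisfies*

$$\frac{d}{dt}\eta(\theta(t))\ge c\,r(\theta(t))^2-C\delta^2\quad\text{for almost every }t.\tag{3}$$

*Consequently, almost surely:*

*(i) $\displaystyle\limsup_{n\to\infty}\frac{\sum_{m\le n}\alpha_mR(\theta_m)^2}{\sum_{m\le n}\alpha_m}\le C\delta^2$.*

*(ii) If $\max_\Theta\eta-\eta\le\kappa r$ on $\Theta$, then $\limsup_n\big(\max_\Theta\eta-\eta(\theta_n)\big)\le C\kappa\delta$.*

*(iii) If $\eta$ is $\kappa$-strongly concave on $\Theta$ with maximizer $\theta^\star$, then $\limsup_n|\theta_n-\theta^\star|\le C\delta/\kappa$.*

**Discussion.** The factor $\sigma^2/(B_2K_2)$ is the variance scale of the FIM estimator. On a regular set, $\mu$ is the gradient noise left after averaging over the lifetime of one Fisher sample. Fisher reuse can reduce both factors, whereas a larger fresh batch reduces only the first. On regular sets we obtain the following comparison.

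| Scheme | $(B_1,K_1,B_2,K_2)$ | $\delta/\sigma^2$ |
|---|---|---|
| No reuse | $(B,1,B,1)$ | $B^{-3/2}$ |
| Gradient reuse | $(B,K,B,1)$ | $B^{-3/2}K^{-1/2}$ |
| $K$ fresh Fisher batches per step | $(B,1,KB,1)$ | $B^{-3/2}K^{-1}$ |
| Fisher reuse | $(B,1,B,K)$ | $B^{-3/2}K^{-3/2}$ |
| Reuse in both | $(B,K,B,K)$ | $B^{-3/2}K^{-3/2}$ |

We next identify the source of the error. Let $\Theta$ be a polytope with nonempty interior. Choose orthonormal coordinates $\theta=(u,y)\in\mathbb R^{d-1}\times\mathbb R$ in which $\Theta\subset\{y\le0\}$ and a given facet lies in $\{y=0\}$. Call a point in the relative interior of this facet *pressed* if

$$\lambda:=\partial_y\eta(\theta)>0\qquad\text{and}\qquad|\nabla_u\eta(\theta)|\le\epsilon\lambda/(2U).$$

Let $(g_j,M_j)_{j\in\mathbb Z}$ be the estimators (1) formed from i.i.d. samples at this fixed $\theta$. With superscripts denoting blocks, put

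$$\beta_j=(M_j^{uu})^{-1}M_j^{uy},\qquad Y_j=-(M_j^{-1}g_j)^y,\qquad q_j=\sup_{k\ge0}\sum_{l=j-k}^{j-1}Y_l .$$

Thus $q$ is the stationary solution of the queueing recursion $q_{j+1}=(q_j+Y_j)^+$ [8].

**Theorem 2 (Drift along a Facet).** *Under Assumption 1, the following holds almost surely. Whenever a limit path of (2) is differentiable and located at a pressed point,*

$$\dot u=\mathbb E\big[(M_0^{uu})^{-1}\big]\nabla_u\eta(\theta)+\phi(\theta),\qquad\phi(\theta)=\mathbb E\big[\beta_0(q_1-q_0)\big].\tag{4}$$

*At every pressed point,*

$$|\phi(\theta)|\le\frac{C\sigma^2}{\lambda^4}\,\frac{e^{-c\lambda^2B_1K_1}}{B_2K_2^2}.\tag{5}$$

*In particular, if $\theta_n$ converges to a pressed point $\bar\theta$, then $r(\bar\theta)$ obeys a bound of the form (5).*

**Discussion.** The queue is the distance to the facet, measured in units of the step size. The iterate leaves the facet under one metric and returns under another, and the two sideways displacements need not cancel. Their average is $\phi$, which does not shrink with the step size. For fixed $\lambda$, gradient reuse makes departures exponentially rare. The worst cases constructed next have $\lambda$ of order $\mu$.

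## 4 Tightness on a Two-State MDP

### 4.1 Setting

Take $\epsilon=1$; other values correspond to rescaling $\theta$. Let $\Theta=[-1,1]\times[-1,0]$, $0<\lambda\le\frac12$ and $0<h\le\frac1{20}$. States and actions take the values $\pm1$. The initial state and each next state are uniform, regardless of the past. Define

$$\eta(\theta)=\lambda y-\tfrac12|\theta|^2,\qquad h_{1}=2h,\quad h_{-1}=h,\qquad f_s(\theta)=h_s\big(s(u+y)+\eta(\theta)\big),$$

$$\pi_\theta(a|s)=\frac{1+af_s(\theta)}2,\qquad\mathcal R(s,a)=\frac{(1-\gamma)a}{h_s}.$$

The expected return for the reward $\mathcal R$ is exactly $\eta$. The constrained optimum is $0$, and $R(\theta)=|\theta|$. With $\psi=(1,1)^\top$,

$$G=\frac{1-af_s}{1+af_s}\,(s\psi+\nabla\eta),\qquad S=\frac{h_s^2}{(1+af_s)^2}\,(s\psi+\nabla\eta)(s\psi+\nabla\eta)^\top.\tag{6}$$

Since $|f_s|\le\frac12$, conditions (A2) and (A3) hold with $U=10$ and $\sigma=200h^2$.

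### 4.2 Matching Lower Bounds

**Theorem 3 (Tightness).** *There are absolute constants $J\ge2$ and $h_0,c,C>0$ such that, under (A1) and (A4), the following hold almost surely from any starting point.*

*(a) For all $B_1,B_2,K_1,K_2\ge1$ and $h\le h_0$, the choice $\lambda=\mu/J$ gives*

$$c\delta\le\liminf_n|\theta_n|\le\limsup_n|\theta_n|\le C\delta .$$

*(b) Fix $B_1,K_1$, and take $\lambda=\frac12$ and $h=h_02^{-B_1K_1}$. There are $c',C'>0$, depending only on $B_1K_1$, such that on this one MDP and for all $B_2,K_2\ge1$,*

$$\frac{c'}{B_2K_2^2}\le\liminf_n|\theta_n|\le\limsup_n|\theta_n|\le\frac{C'}{B_2K_2^2}.$$

*(c) Take $\lambda=\frac12$ and $h\le h_0$, and use the Euclidean projection in (2). Then $\limsup_n|\theta_n|\ge h^2$ for all batch sizes and windows.*

**Discussion.** Part (a) shows that every row of the table is attained. In part (b), $K$ reused Fisher batches beat $K$ fresh ones by a factor of order $K$, while using $K$ times fewer Fisher samples. Part (c) is the classical failure from [2]. It shows that these gains depend on the choice of projection.

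## 5 Conclusion

When a constraint binds, the reuse windows affect which policy is learned, and we have determined the worst-case order of this effect on regular sets. The results are asymptotic, and our constants can be exponential in $U/\epsilon$. They do not cover shared gradient and Fisher samples or approximate importance ratios. For nonregular convex sets with $K_2>K_1$, we do not know whether Theorem 1 is sharp.

## Appendix A: Proof of Theorem 1

We freeze the sampling policy and bound the correlation between the metric and the motion. The influence of one Fisher sample is controlled by how far the iterate moves during that sample's lifetime. This movement is in turn controlled by the gain in objective and the gradient noise. Throughout the appendices, $K=K_2$.

### A.1 The Frozen Recursion

Fix $\theta\in\Theta$ and $\alpha>0$. Write $g=\nabla\eta(\theta)$, $F=F(\theta)$ and $M=\epsilon I+F$. Batches with index $m\ge0$ are i.i.d. from $d^{\pi_\theta}$, and earlier batches are arbitrary and fixed. Let $G_m^i,S_m^i$ be their values at $\theta$, let $g_j,M_j$ be the estimators (1) with unit weights, and put $\zeta_j=g_j-g$.

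Let $P=(\Theta-\theta)/\alpha$. If $\Theta$ is regular but not a polytope, replace $\Theta$ in this formula by its supporting half-space at a boundary point nearest to $\theta$. Thus $P$ is a polyhedron whenever $\Theta$ is regular. Starting from $x_0=0$, define $x_{j+1}=x_j+v_j\in P$ by

$$M_jv_j=g_j-\nu_j,\qquad\nu_j\in\mathcal N_P(x_{j+1}).\tag{7}$$

This says that $x_{j+1}$ is the $M_j$-projection of $x_j+M_j^{-1}g_j$ onto $P$. We call $g_j$ the input. The metrics satisfy

$$\epsilon I\preceq M_j\preceq(\epsilon+U)I,\qquad|M_{j+1}-M_j|\le U/K.\tag{8}$$

Hence $M_{j+1}\preceq\rho M_j$ for $\rho=1+U/(\epsilon K)$, and $\rho^K\le C$. From (7), for every $p\in P$,

$$|v_j|_{M_j}^2\le\langle g_j,v_j\rangle,\qquad|x_{j+1}-p|_{M_j}^2\le|x_j-p|_{M_j}^2+2\langle g_j,x_{j+1}-p\rangle.\tag{9}$$

In particular $|v_j|,|\nu_j|\le C$. For deterministic matrices $Q_j$ with $|Q_j|\le1$ and for $m\ge K_1$,

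$$\mathbb E\max_{k\le K}\Big|\sum_{j=m}^{m+k-1}Q_j\zeta_j\Big|^2\le\frac{CK^2}{B_1\max\{K,K_1\}}.\tag{10}$$

For $K\le K_1$, this follows from Cauchy–Schwarz and $\mathbb E|\zeta_j|^2\le U^2/N_1$. Otherwise, write the sum as an average of $K_1$ martingales, one for each lag. Their increments have second moment at most $U^2/B_1$, so Doob's inequality applies.

Below, $O(1)$ and $O(1/T)$ terms may depend on the batch sizes and windows. They are uniform in the horizon $T$, in $\theta$ and $\alpha$, and in the initial batches.

### A.2 Stability under a Moving Metric

Part (b) of the next lemma adapts the Lyapunov-norm method for polyhedral Skorokhod maps [9, 10] to a varying metric.

**Lemma 1.** *Let $x,x'$ solve (7) for $k\le K$ steps, with the same start, the same metrics satisfying (8), and arbitrary inputs $g_j,g_j'$. Put $e_j=x_j-x_j'$.*

*(a) $\max_{j\le k}|e_j|\le C\sum_{j<k}|g_j-g_j'|$.*

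*(b) If $P$ is a polyhedron, then $\max_{j\le k}|e_j|\le CD$, where $D=\max_{l\le k}|\sum_{j<l}(g_j-g_j')|$.*

*Proof.* (a) Nonexpansiveness of the projection gives $|e_{j+1}|_{M_j}\le|e_j|_{M_j}+\epsilon^{-1/2}|g_j-g_j'|$. Iterate, using $\rho^K\le C$.

(b) Put $w_l=\sum_{j<l}M_j^{-1}(g_j-g_j')$ and $z_l=e_l-w_l$. Summation by parts and (8) give $|w_l|\le CD$. Also

$$z_{j+1}-z_j=-M_j^{-1}(\nu_j-\nu_j').$$

Let $a_i$ be the unit outward normals of the inequalities defining $P$. Let $W$ range over all intersections of the hyperplanes $a_i^\perp$, including $\mathbb R^d$. For a small $\vartheta\le\frac12$, set $\kappa_l=\vartheta^{2(d+1-l)}$ and

$$\Psi_Q(z)^2=\max_W\frac{|\Pi_Wz|_Q^2}{1-\kappa_{\operatorname{codim}W}},$$

where $\Pi_W$ is the $Q$-orthogonal projection onto $W$. Then $|z|_Q\le\Psi_Q(z)\le2|z|_Q$. Each numerator is a quadratic form whose matrix is smooth in $Q$, so (8) gives $\Psi_{M_{j+1}}\le(1+C/K)\Psi_{M_j}$. It therefore suffices to prove

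$$\Psi_{M_j}(z_{j+1})\le\max\{\Psi_{M_j}(z_j),\,CD\}.\tag{11}$$

Write $Q=M_j$, drop the index $j+1$ from $z,w,e$, and let $\Psi=\Psi_Q(z)$. We may assume $\sqrt{\kappa_0}\,\Psi>|w|_Q$, since otherwise $\Psi\le CD$. Let $W$ attain the maximum, let $l$ be its codimension, and put $p=\Pi_Wz$. Then $|z-p|_Q^2\le\kappa_l\Psi^2$, so

$$|e-p|_Q\le2\sqrt{\kappa_l}\,\Psi .$$

If $W\subset a_i^\perp$, then $\langle a_i,p\rangle=0$. Otherwise $W'=W\cap a_i^\perp$ has codimension $l+1$, and maximality gives

$$|p-\Pi_{W'}p|_Q^2=|p|_Q^2-|\Pi_{W'}z|_Q^2\ge(\kappa_{l+1}-\kappa_l)\Psi^2 .$$

There are finitely many pairs $(W,a_i)$, so $|\langle a_i,p\rangle|\ge c\sqrt{\kappa_l}\,\Psi/\vartheta$ with $c$ independent of $\vartheta$. Fix $\vartheta$ so small that this exceeds $2\sqrt{\kappa_l/\epsilon}\,\Psi\ge|e-p|$. Then, whenever $\langle a_i,p\rangle\ne0$, the number $\langle a_i,e\rangle$ is nonzero and has the same sign.

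A constraint active at $x_{j+1}$ has $\langle a_i,e\rangle\ge0$, and one active at $x_{j+1}'$ has $\langle a_i,e\rangle\le0$. Hence $\langle\nu_j-\nu_j',p\rangle\ge0$, and

$$|p|_Q^2=p^\top Qz\le p^\top Qz_j\le|p|_Q\,|\Pi_Wz_j|_Q .$$

Thus $\Psi\le\Psi_Q(z_j)$, which proves (11). ∎

### A.3 Correlation between Metric and Motion

We distinguish two cases.

- **Case I:** $K_*=K_1$. Put $\Omega_m=K^{-1}\sum_{j=m}^{m+K-1}|v_j|$.
- **Case II:** $K_*=K>K_1$, so $P$ is a polyhedron. Put $\Omega_m=K^{-1}\max_{k\le K}|x_{m+k}-x_m|$.

The next two lemmas use the replace-one argument of algorithmic stability [11].

**Lemma 2.** $\displaystyle\Big|\mathbb E\sum_{j<T}(M_j-M)v_j\Big|\le\frac{C\sigma^2}{N_2}\sum_{m<T}\mathbb E\Omega_m+O(1)$.

*Proof.* Grouping by sample gives

$$\sum_{j<T}(M_j-M)v_j=\frac1{N_2}\sum_{m=0}^{T-1}\sum_{i=1}^{B_2}(S_m^i-F)(x_{m+K}-x_m)+O(1).$$

Replace one $S_m^i$ by $F$, and call the resulting trajectory $x'$. It is independent of $S_m^i$, it has $x_m'=x_m$, and its metrics satisfy (8).

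For $m\le j<m+K$, the original trajectory solves (7) with these new metrics and the inputs $g_j-(S_m^i-F)v_j/N_2$. Lemma 1(a) in Case I, and Lemma 1(b) in Case II, give $|x_{m+K}-x_{m+K}'|\le C\sigma K\Omega_m/N_2$. Therefore

$$\big|\mathbb E[(S_m^i-F)(x_{m+K}-x_m)]\big|\le C\sigma^2K\,\mathbb E\Omega_m/N_2 .$$

Sum over $i$ and $m$, using $B_2K=N_2$. ∎

**Lemma 3.** $\displaystyle\sum_{m<T}\mathbb E\Omega_m^2\le C\big(\langle g,\mathbb Ex_T\rangle+CT\mu^2\big)+O(1)$.

*Proof.* In Case I, (9) gives $\frac\epsilon2|v_j|^2\le\langle g,v_j\rangle+|\zeta_j|^2/(2\epsilon)$. Sum over $j$. Then use $\sum_{m<T}\Omega_m^2\le\sum_{j<T}|v_j|^2+O(1)$ and $\mathbb E|\zeta_j|^2\le U^2\mu^2$ for $j\ge K_1$.

In Case II, fix $m\ge K_1$ and put $Z_m=\max_{k\le K}|\sum_{j=m}^{m+k-1}\zeta_j|$. Let $\bar x$ start from $x_m$ at time $m$, with the same metrics and the constant input $g$. By Lemma 1(b), it stays within $CZ_m$ of $x$ for $K$ steps.

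By the first inequality in (9), $\langle g,\bar x_j\rangle$ is nondecreasing. The second, with $p=\bar x_{m+K}$, then gives $|\bar x_j-p|\le C|x_m-p|$ for $m\le j\le m+K$. Together with (10), this yields

$$K\Omega_m\le C\big(|x_{m+K}-x_m|+Z_m\big),\qquad\mathbb EZ_m^2\le CK^2\mu^2.\tag{12}$$

Next, iterate (9) for $x$ with $p=x_m$:

$$\epsilon|x_{m+K}-x_m|^2\le2\sum_{k<K}\rho^{K-1-k}\langle g+\zeta_{m+k},\,x_{m+k+1}-x_m\rangle .$$

Replace one gradient sample appearing in $\zeta_j$ by $g$. Up to time $j$, this changes only the last $K_1<K$ inputs, by at most $2U/B_1$ in total. By Lemma 1(a), every iterate up to $x_{j+1}$ moves by at most $C/B_1$. The modified iterates are independent of that sample. Hence

$$|\mathbb E\langle\zeta_j,x_{j+1}-x_m\rangle|\le C/B_1\qquad(j\ge m).$$

Also $\sum_{m<T}(x_{m+k+1}-x_m)=(k+1)x_T+O(1)$. With $\Lambda=2\sum_{k<K}\rho^{K-1-k}(k+1)\in[K^2,CK^2]$, we obtain

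$$\epsilon\sum_{m<T}\mathbb E|x_{m+K}-x_m|^2\le\Lambda\Big(\langle g,\mathbb Ex_T\rangle+\frac{CT}{B_1K}+O(1)\Big).$$

The bracket is nonnegative, so $\Lambda$ may be replaced by $CK^2$. Combining this with (12) proves the lemma. ∎

Put $\bar v_T=\mathbb Ex_T/T$ and $\bar\nu_T=T^{-1}\sum_{j<T}\mathbb E\nu_j$. Sum (7), and apply Lemmas 2 and 3 with Cauchy–Schwarz:

$$|g-M\bar v_T-\bar\nu_T|^2\le\frac{C_1\sigma^4}{N_2^2}\big(\langle g,\bar v_T\rangle+C_2\mu^2\big)+O(1/T).\tag{13}$$

Since $\nu_j\in\mathcal N_P(x_{j+1})$ and $|x_{j+1}|\le CT$, we also have

$$\langle\bar\nu_T,\theta'-\theta\rangle\le CT\alpha\qquad\text{for all }\theta'\in\Theta.\tag{14}$$

### A.4 Return to the Algorithm

We use the differential-inclusion form of the ODE method [12]. Let $H_T(\theta)$ be the closed convex hull of all limits of $\bar v_T$ as the frozen parameter tends to $\theta$ and $\alpha\to0$, with arbitrary initial batches.

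**Lemma 4.** *Almost surely, $\dot\theta(t)\in H_T(\theta(t))$ for every $T$, every limit path and every point of differentiability.*

*Proof.* By (A3) the weights are bounded, so $|\theta_{n+1}-\theta_n|=O(\alpha_n)$. Fix $T$ and condition on the past $\mathcal F_n$ before the samples of iteration $n$ are drawn.

By (A1) and (A3), the next $T$ batches can be coupled with i.i.d. batches from $d^{\pi_{\theta_n}}$ so that they agree with probability $1-o(1)$. On that event, $(\theta_{n+j}-\theta_n)/\alpha_n$ solves (7) on $(\Theta-\theta_n)/\alpha_n$, with inputs and metrics within $o(1)$ of the frozen ones.

Each step minimizes a uniformly strongly convex quadratic, so these perturbations change the $T$ iterates by $o(1)$. The same holds when a $C^1$ body is replaced by its supporting half-space. Indeed, on bounded sets, every point of the rescaled half-space lies within $o(1)$ of the rescaled body, uniformly in $\theta_n$. Thus

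$$\mathbb E[\theta_{n+T}-\theta_n\mid\mathcal F_n]=(t_{n+T}-t_n)\big(\bar v_T+o(1)\big),$$

where $\bar v_T$ is computed from $\theta_n$, $\alpha_n$ and the stored batches.

The martingale remainders along $n\in T\mathbb N$ have an almost surely convergent sum, because $\sum\alpha_n^2<\infty$. Hence $(\theta(t+s)-\theta(t))/s$ is a limit of convex combinations of such vectors $\bar v_T$, with $n\to\infty$ and $|\theta_n-\theta(t)|=O(s)$. By compactness, these vectors lie in any prescribed neighborhood of $H_T(\theta(t))$ once $s$ is small and $n$ is large. Let $s\downarrow0$. ∎

*Proof of Theorem 1.* By (14), limits of $\bar\nu_T$ belong to $\mathcal N_\Theta(\theta)$. So (13) shows that every limit $v$ of $\bar v_T$ satisfies

$$\operatorname{dist}\big(g-Mv,\mathcal N_\Theta(\theta)\big)^2\le\frac{C_1\sigma^4}{N_2^2}\big(\langle g,v\rangle+C_2\mu^2\big)+O(1/T).$$

This condition is closed and convex in $v$, so it holds on $H_T(\theta)$. Apply Lemma 4 and let $T\to\infty$. At a point of differentiability, with $v=\dot\theta$ and $\dot\eta=\langle g,v\rangle$, we get

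$$g=Mv+\nu+b,\qquad\nu\in\mathcal N_\Theta(\theta),\qquad|b|^2\le\frac{C_1\sigma^4}{N_2^2}(\dot\eta+C_2\mu^2).$$

The function $s\mapsto\langle\nu,\theta(s)\rangle$ is maximal at $t$, so $\langle\nu,v\rangle=0$. Therefore $\dot\eta\ge\frac\epsilon2|v|^2-|b|^2/(2\epsilon)$. Since $r\le|Mv+b|$,

$$r^2\le C_3\dot\eta+C_4|b|^2\le\Big(C_3+\frac{C_1C_4\sigma^4}{N_2^2}\Big)\dot\eta+C\delta^2 .$$

The coefficient of $\dot\eta$ lies between two positive constants. Dividing by it gives (3).

Integrating (3) gives $\int_0^\ell R(\theta(t))^2dt\le C(\max\eta-\min\eta+\ell\delta^2)$ on every limit path. By compactness and continuity of $R$, the same bound holds for $\limsup_s\int_s^{s+\ell}R(\hat\theta(t))^2dt$. Dividing by $\ell$ and letting $\ell\to\infty$ proves (i).

Let $f=\max\eta-\eta(\theta(t))$. In (ii), $\dot f\le-cf^2/\kappa^2+C\delta^2$. In (iii), $\frac\kappa2|\theta-\theta^\star|^2\le f\le r^2/(2\kappa)$, so $\dot f\le-2c\kappa f+C\delta^2$. If either right-hand side were ever negative, $f$ would grow without bound backward in time. This is impossible on a compact set, and (ii) and (iii) follow. ∎

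## Appendix B: Proof of Theorem 2

**The queue.** Let $\mathcal G$ be the $\sigma$-field generated by all Fisher samples of the stationary sequence. Put $\Sigma_k=\sum_{j=K-k}^{K-1}Y_j$, so that $q_K=\sup_k\Sigma_k$. Block inversion gives

$$Y_j=(M_j^{-1})^{yy}\,(\beta_j^\top g_j^u-g_j^y),\qquad|\beta_j|\le U/\epsilon .$$

At a pressed point, therefore, $\mathbb E[Y_j\mid\mathcal G]\le-c\lambda$.

Given $\mathcal G$, the sum $\Sigma_k$ is linear in the independent gradient samples. Each coefficient has norm at most $C\min\{k,K_1\}/N_1$, and these norms sum to at most $Ck$. Hoeffding's inequality gives

$$\mathbb P(\Sigma_k>0\mid\mathcal G)\le e^{-c\lambda^2B_1\max\{k,K_1\}}.$$

Thus $\Sigma_k$ has a smallest maximizer $L$, and

$$\mathbb E[L\mid\mathcal G]\le\sum_{k\ge1}k\,\mathbb P(\Sigma_k>0\mid\mathcal G)\le C\lambda^{-4}e^{-c\lambda^2N_1}.\tag{15}$$

Such tail bounds hold uniformly near the point. Truncating the supremum and using (A3) shows that $\phi$ is continuous there and that $\mathbb Eq_0$ is locally bounded.

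**The drift.** Near the point and for small $\alpha$, the first $T$ frozen steps meet only the given facet. By (7), their distance $\tilde q_j$ to it satisfies

$$\tilde q_{j+1}=(\tilde q_j+Y_j)^+,\qquad v_j^u=(M_j^{uu})^{-1}g_j^u+\beta_j(\tilde q_{j+1}-\tilde q_j).$$

Construct $q$ from the same batches of nonnegative index. From time $j_0=\max\{K_1,K\}$ on, $\tilde q$ and $q$ obey the same recursion. So $D_j=\tilde q_j-q_j$ moves monotonically toward zero without changing sign. Since $D_{j_0}\ge-q_{j_0}$,

$$\sum_{j=j_0}^{T-1}|D_{j+1}-D_j|=|D_{j_0}-D_T|\le D_{j_0}-D_T+2q_{j_0}.$$

The right-hand side has expectation $T\bar v_T^y+O(1)$, locally uniformly in $\theta$. As $M_j$ and $g_j$ are independent,

$$\big|\bar v_T^u-\mathbb E[(M_0^{uu})^{-1}]\nabla_u\eta-\phi\big|\le C\bar v_T^y+O(1/T),$$

where the expectation is the stationary one. This convex condition passes to $H_T$. A differentiable path on the facet has $\dot y=0$, so Lemma 4 and $T\to\infty$ give (4).

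**The size of the force.** By stationarity, $\phi=\mathbb E[(\beta_{K-1}-\beta_K)q_K]$. We evaluate this by an exchange argument of the type used in [13].

Pass from $M_{K-1}$ to $M_K$ by replacing $S_0^i$ with $S_K^i$ for $i=1,\dots,B_2$ in turn. Let $\Delta_i$ be the value of $\beta$ before the $i$th replacement minus its value afterward. For a given $i$, a prime denotes the effect of exchanging these two samples. The exchange preserves the joint law and reverses the sign of $\Delta_i$. Hence

$$\phi=\frac12\sum_{i=1}^{B_2}\mathbb E\big[\Delta_i\,(q_K-q_K')\big].\tag{16}$$

Both $|\Delta_i|$ and $|Y_j-Y_j'|$ are at most $C\sigma/N_2$. Evaluating each supremum at the other's maximizer gives

$$|q_K-q_K'|\le C\sigma(L+L')/N_2.\tag{17}$$

So $|\phi|\le C\sigma^2B_2\,\mathbb EL/N_2^2$, and (15) gives (5). The last assertion of the theorem follows by applying (4) to a constant path. ∎

## Appendix C: Proof of Theorem 3

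All constants in this appendix, including those in $O(\cdot)$, are absolute. We choose the integer $J$ first and $h_0$ afterward. Parts (a) and (b) are proved together. Put $\Gamma=K\mu$ in (a), $\Gamma=1$ in (b), and $\tau=h^2/N_2$.

**Step 1: localization.** By Theorem 1(iii), limit paths satisfy $|\theta|\le C\delta\le Ch^4\mu\le h\lambda$ when $h_0$ is small. This includes the upper bound in (a).

At interior points, $\bar v_T=\mathbb E[M_0^{-1}]g+O(1/T)$ for small $\alpha$, with the stationary expectation. Lemma 4 then gives $\dot\theta=\mathbb E[M_0^{-1}]\nabla\eta$. Since $M_0=I+O(h^2)$, we have $\dot y\ge\lambda/2$ there. A path with $y(t)<0$ would be unbounded backward in time, so $y\equiv0$.

It remains to study $\phi$ at points $(u,0)$ with $|u|\le h\lambda$. All these points are pressed.

**Step 2: the effect of one exchange.** Fix $i$ in (16). Let $s,s'$ be the states of the samples giving $S_0^i,S_K^i$, and put $\chi=(s-s')/2$. With $e_y=(0,1)^\top$, formula (6) gives

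$$(S_0^i-S_K^i)e_y=h^2\big(\chi w+O(h)\big),\qquad w=(w_1,w_2)=(3+5\lambda,\;3+10\lambda+3\lambda^2).$$

Thus $\Delta_i=\tau(\chi w_1+O(h))$. For $j<0$ we have $Y_j'=Y_j$. For $0\le j<K$, the resolvent identity gives

$$Y_j'-Y_j=-\tau\langle\chi w+O(h),\,g_j\rangle.\tag{18}$$

Here and below, error vectors paired with $g_j$ are $\mathcal G$-measurable. We have $g_j^y=-Y_j+\langle O(h^2),g_j\rangle$. Because the two coordinates of $\psi$ agree, (6) also gives $g_j^u-g_j^y=-\lambda+O(h\lambda)$. Substituting in (18),

$$Y_j'-Y_j=\tau\big[\chi\big((w_1+w_2)Y_j+w_1\lambda\big)+\varepsilon_j\big],\qquad\varepsilon_j=\langle O(h),g_j\rangle+O(h\lambda).\tag{19}$$

Let $\mathcal I$ consist of the last $\min\{L,K\}$ indices before $K$. Then

$$\mathbb E\Big[\Big|\sum_{j\in\mathcal I}\varepsilon_j\Big|\;\Big|\;\mathcal G\Big]\le Ch\Gamma,\qquad\mathbb E\big[|q_K-q_K'|\mid\mathcal G\big]\le C\tau\Gamma.\tag{20}$$

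In (a), bound each quantity by the largest absolute sum of $\varepsilon_j$, or of $Y_j'-Y_j$, over a final segment of $\{0,\dots,K-1\}$. Then apply (10) conditionally on $\mathcal G$, using $|g|\le2\lambda\le\mu$. In (b), use $|\varepsilon_j|\le Ch$ together with (15) and (17).

**Step 3: the sign of the force.** On $\{\chi=1\}$, equation (19) gives

$$q_K'-q_K\ge\Sigma_L'-\Sigma_L=\tau\Big[(w_1+w_2)\sum_{j\in\mathcal I}Y_j+w_1\lambda\min\{L,K\}+\sum_{j\in\mathcal I}\varepsilon_j\Big].\tag{21}$$

We have $\sum_{j\in\mathcal I}Y_j\ge q_K-q_0$. Indeed, the sum equals $q_K$ if $L\le K$, and otherwise the remaining terms of $\Sigma_L$ total at most $q_0$.

Now $s'$ is independent of $(s,q_K)$, while $q_K'$ is independent of $s$ and has the law of $q_0$. By (20),

$$\mathbb E[\mathbf 1_{\chi=1}q_K]=\tfrac12\mathbb E[\mathbf 1_{s=1}q_K]=\tfrac14\mathbb Eq_0+O(\tau\Gamma).$$

Since $q_0$ is independent of $(s,s')$, it follows that $\mathbb E[\mathbf 1_{\chi=1}(q_K-q_0)]=O(\tau\Gamma)$. Exchange symmetry and (20) also give

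$$\mathbb E[\Delta_i(q_K-q_K')]=-2\tau w_1\,\mathbb E[\mathbf 1_{\chi=1}(q_K'-q_K)]+O(h\tau^2\Gamma).$$

Combine this with (16), (20) and (21), using $\tau\le h$, $w_1\ge3$ and $\mathbb P(\chi=1)=\frac14$. For any deterministic lower bound $\ell_0$ on $\mathbb E[\min\{L,K\}\mid\mathcal G]$, we obtain

$$-\phi\ge B_2\tau^2\,(2\lambda\ell_0-Ch\Gamma).\tag{22}$$

**Step 4: the length of an excursion.** In (a), condition on $\mathcal G$, and put $\ell=JK_*$ and $X=\Sigma_\ell-\mathbb E[\Sigma_\ell\mid\mathcal G]$. This is a sum of at most $2\ell B_1$ independent centered terms, one for each gradient sample, each bounded by $C/B_1$.

At least $\ell B_1/2$ of these samples have their whole lifetime inside the sum. Each contributes $-(s+O(h))/B_1$, where $s$ is its state. Hence

$$\mathbb E[X^2\mid\mathcal G]\ge c\ell/B_1,\qquad\mathbb E[X^4\mid\mathcal G]\le C(\ell/B_1)^2 .$$

Hölder's inequality gives $\mathbb E[X^+\mid\mathcal G]=\frac12\mathbb E[|X|\mid\mathcal G]\ge c\sqrt{\ell/B_1}$. By the Paley–Zygmund inequality, there are $c_1,p_0>0$, independent of $J$, with

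$$\mathbb P\big(X\ge c_1\sqrt J\,K_*\mu\mid\mathcal G\big)\ge2p_0 .$$

On the other hand, $|\mathbb E[\Sigma_\ell\mid\mathcal G]|\le2\lambda\ell=2K_*\mu$, and (10) gives $\mathbb E[\max_{k\le K}|\Sigma_k|\mid\mathcal G]\le C_5K_*\mu$. Choose $J$ with $c_1\sqrt J>2+C_5/p_0$. By Markov's inequality, $\Sigma_\ell>\max_{k\le K}\Sigma_k$ with conditional probability at least $p_0$.

On this event $L>K$, so we may take $\ell_0=p_0K$. For small $h_0$, (22) gives

$$-\phi\ge cB_2\tau^2K\mu\ge c\delta .$$

In (b), suppose all $N_1$ gradient samples in $g_{K-1}$ have state $-1$. Then $Y_{K-1}=\frac12+O(h)>0$, so $L\ge1$. We may therefore take $\ell_0=2^{-N_1}$. For small $h_0$, (22) and (5) give

$$\frac{c\,2^{-N_1}h^4}{B_2K_2^2}\le-\phi\le\frac{Ch^4}{B_2K_2^2}.$$

**Step 5: completion of (a) and (b).** By (4), every limit path satisfies $\dot u=-k(t)u+\phi$ with $\frac12\le k(t)\le1$. It is bounded on $\mathbb R$, so

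$$u(t)=\int_{-\infty}^t\exp\Big(-\int_{t'}^tk\Big)\,\phi(\theta(t'))\,dt' .$$

Thus $\inf(-\phi)\le-u(t)\le2\sup(-\phi)$, with the infimum and supremum taken along the path. Step 4 now proves (a) and (b).

**Step 6: proof of (c).** The proof of Lemma 4 applies equally to the Euclidean update and its frozen version. Euclidean projection onto a rectangle acts coordinatewise, so $u$ is unconstrained near the origin. On the ball $|\theta|\le h^2$, formula (6) gives $\mathbb E[M_0^{-1}]=I-F+O(h^4)$ and $F^{uy}=\frac{13}4h^2+O(h^3)$. A limit path in this ball therefore has

$$\dot u=\big(\mathbb E[M_0^{-1}]\nabla\eta\big)^u=-u-\tfrac{13}8h^2+O(h^3)\le-\tfrac12h^2 .$$

No limit path can remain in the ball, so $\limsup_n|\theta_n|\ge h^2$. ∎
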